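\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Bootstrap Policy Iteration with Multiplicative Noise: A Counterexample and a Short Proof of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the bootstrap policy iteration of Chen, Xu, and Wang for continuous-time stochastic linear quadratic control. Their main theorem asserts that, for every step parameter $\eta\in(0,1)$, the iteration reaches a mean square stabilizing gain in finitely many steps and then converges to the optimal gain. We show that this statement is false: for every $\eta$ close enough to one, there is a system that meets all its hypotheses and on which the first phase never ends. Under the same stabilizability, detectability, and initialization hypotheses, we give a short proof of both conclusions in two cases. The first allows every $\eta\in(0,1)$ and adds one residual test to the algorithm. The second leaves the algorithm unchanged and takes $\eta$ below a problem-dependent threshold. Given the stabilizing Riccati solution, this proof needs only the Lyapunov criterion and a completion of squares.
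\end{abstract}

\section{Introduction}
Policy iteration (PI) underlies many reinforcement learning methods for linear quadratic control. It goes back to Kleinman \cite{kleinman}, and its convergence for systems with multiplicative noise is well understood \cite{damm,li}. It must, however, be started from a stabilizing gain. A common remedy is to shift or discount the dynamics until the zero gain is stabilizing and then to remove the shift gradually \cite{lamperski,perdomo,chenlewis}.

For multiplicative noise, Chen, Xu, and Wang \cite{cxw} proposed such a scheme under the name bootstrap policy iteration (B-PI). Its first phase lowers the shift after every policy improvement, by an amount proportional to a parameter $\eta\in(0,1)$. Its second phase is ordinary PI. Their main result \cite[Theorem 2]{cxw} states that the first phase is finite and that the second converges to the optimum. Zhang and Jia \cite{zhangjia} and Handwerker \emph{et al.} \cite{handwerker} prove finite termination for related schemes, using the optimal gain of each shifted problem. Cao, Wang, and Cao \cite[Proposition 2]{cao} treat one improvement per shift, and they assume that the value matrices are uniformly bounded.

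This uniform bound is the central difficulty. The proof in \cite{cxw} bounds each value matrix separately and then takes the maximum over the first phase. That maximum is known to be finite only once the phase is known to be finite, so the argument is circular.

We show that the gap cannot be filled, and hence that the theorem has no proof at its stated strength. For each $\eta$ near one, Theorem \ref{thm:counter} provides a stabilizable and detectable system on which B-PI never finds a stabilizing gain. Theorem \ref{thm:main} gives what can be recovered under the hypotheses of \cite{cxw}. All the other conclusions hold whenever the first phase ends. That phase does end for every $\eta\in(0,1)$ if the shift is held fixed while the Riccati residual exceeds an arbitrary finite threshold. It also ends without this test if $\eta$ is small enough. One inequality, which bounds the value matrix by the residual, yields both termination and convergence.

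Section \ref{sec2} states the problem and the standard facts that we use. Section \ref{sec3} contains the corrected theorem, Section \ref{sec4} describes the counterexample, and Section \ref{sec5} concludes. Both theorems are proved in the Appendix.

We write $\mathbb{S}^n$ for the real symmetric $n\times n$ matrices, with the semidefinite order. As in \cite{cxw}, $\|K\|_R^2:=K^\top RK$ is a matrix. The Euclidean norm and its induced norm are denoted by $|\cdot|$, and $\one:=[1,1]^\top$.

\section{Problem formulation and preliminaries}\label{sec2}
\subsection{Problem formulation}
The plant is
\begin{equation}\label{sys}
\dd x=(Ax+Bu)\dd t+(Cx+Du)\dd w,
\end{equation}
with state $x\in\mathbb{R}^n$, input $u\in\mathbb{R}^m$, output $Hx$, and a scalar Brownian motion $w$. The output and the input carry weights $Q>0$ and $R>0$. For a gain $K$ and $P\in\mathbb{S}^n$, put
\begin{align*}
\cL_KP:={}&(A-BK)^\top P+P(A-BK)\\
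&+(C-DK)^\top P(C-DK).
\end{align*}
For $P\geq0$, put $\Upsilon(P):=R+D^\top PD$ and
\[
\cK(P):=\Upsilon(P)^{-1}(B^\top P+D^\top PC).
\]
Let $\cZ_s$ be the set of gains $K$ for which every eigenvalue of $\cL_K$ has real part less than $s$. Thus $\cZ_0$ consists of the mean square stabilizing gains, and $\cZ_s$ is the corresponding set for the drift $A-\frac s2I$.

\begin{assume}\label{A1}
System \eqref{sys} is mean square stabilizable, and $[A,H|C]$ is exactly detectable.
\end{assume}

Exact detectability means that every solution with $u\equiv0$ and $Hx\equiv0$ tends to zero in mean square. Under Assumption \ref{A1}, the stochastic algebraic Riccati equation
\begin{equation}\label{sare}
\cL_{K^*}P^*+\|K^*\|_R^2+\|H\|_Q^2=0,\quad K^*=\cK(P^*),
\end{equation}
has a solution $P^*\geq0$ with $K^*\in\cZ_0$ \cite[Theorem 4.1]{zhang}. This is our only use of the assumption. The problem is to compute $(P^*,K^*)$ starting from the zero gain. In the tracking problem of \cite{cxw}, $K^*$ is the optimal feedback gain; the feedforward gain is computed separately and plays no role here.

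\subsection{Two standard facts}
The first is the Lyapunov criterion, applied to the shifted drift.

\begin{lemma}[{\cite[Theorem 1]{rami}}]\label{lem:lyap}
We have $K\in\cZ_s$ if and only if $(s-\cL_K)X>0$ for some $X>0$. In that case $s-\cL_K$ is invertible on $\mathbb{S}^n$, and its inverse preserves both positive semidefiniteness and positive definiteness.
\end{lemma}

The second is the completion of squares. For all $P\geq0$ and all $K$, expansion gives
\begin{equation}\label{square}
\begin{aligned}
\cL_KP+\|K\|_R^2={}&\cL_{\cK(P)}P+\|\cK(P)\|_R^2\\
&+\|K-\cK(P)\|_{\Upsilon(P)}^2 .
\end{aligned}
\end{equation}

\section{Main results}\label{sec3}
\subsection{The policy iteration step and its residual}
A \emph{PI step} with shift $s\geq0$ and weight $\cQ\geq0$ starts from $K_{i-1}\in\cZ_s$ and computes
\begin{equation}\label{step}
\begin{gathered}
(s-\cL_{K_{i-1}})P_i=\|K_{i-1}\|_R^2+\cQ,\\
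K_i=\cK(P_i),\qquad E_i=\|K_i-K_{i-1}\|_{\Upsilon(P_i)}^2 .
\end{gathered}
\end{equation}
By Lemma \ref{lem:lyap}, $P_i\geq0$, and the operator $\cG:=(-\cL_{K^*})^{-1}$ preserves order.

\begin{lemma}\label{lem:step}
Every PI step satisfies
\begin{gather}
(s-\cL_{K_i})P_i=\|K_i\|_R^2+\cQ+E_i,\label{res}\\
P_i\leq\cG\big(\|K^*\|_R^2+\cQ+E_i\big).\label{key}
\end{gather}
If the step is repeated indefinitely with the same $(s,\cQ)$ and all gains lie in $\cZ_s$, then $E_i\to0$.
\end{lemma}
\begin{IEEEproof}
Identity \eqref{square} at $(P_i,K_{i-1})$ gives \eqref{res}. At $(P_i,K^*)$ it then gives
\[
\cL_{K^*}P_i+\|K^*\|_R^2\geq sP_i-\cQ-E_i\geq-\cQ-E_i,
\]
and applying $\cG$ yields \eqref{key}. For fixed $(s,\cQ)$, \eqref{step} and \eqref{res} give $(s-\cL_{K_i})(P_i-P_{i+1})=E_i\geq0$. Hence $P_i\geq P_{i+1}\geq0$, so $P_i$ and $K_i=\cK(P_i)$ converge, and $E_i\to0$.
\end{IEEEproof}

\subsection{Bootstrap policy iteration with a residual test}
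Algorithm \ref{alg} contains a threshold $\tau\in(0,\infty]$. For $\tau=\infty$ it is Algorithm 1 of \cite{cxw}, written in terms of the shift $s_i=\gamma-\alpha_i$. The conditions imposed there on $\gamma$ and $\alpha_0$ amount to $s_0>0$ and $0\in\cZ_{s_0}$. We omit the final stopping tolerance because the theorem concerns limits. Let $\mathbb{I}:=\inf\{i:s_i\leq0\}$.

\begin{algorithm}[t]
\caption{B-PI with residual threshold $\tau$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $K_0=0$, $s_0>0$ with $0\in\cZ_{s_0}$, $\Theta>0$, $\eta\in(0,1)$, $\tau\in(0,\infty]$, $i=0$.
\STATE \textbf{Phase I:}
\REPEAT
\STATE $i\leftarrow i+1$; perform \eqref{step} with $(s,\cQ)=(s_{i-1},\Theta)$.
\STATE Put $W_i=\|K_i\|_R^2+\Theta$ and
\[
s_i=\begin{cases}
s_{i-1}-\eta\dfrac{\lambda_{\min}(W_i)}{\lambda_{\max}(P_i)},&\tr E_i\leq\tau,\\
s_{i-1},&\text{otherwise.}
\end{cases}
\]
\UNTIL{$s_i\leq0$}
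\STATE \textbf{Phase II:} perform \eqref{step} with $(s,\cQ)=(0,\|H\|_Q^2)$ for all later $i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption \ref{A1}, every step of Algorithm \ref{alg} is well defined, and the following statements hold.
\begin{itemize}
\item[1)] If $\tau<\infty$, then $\mathbb{I}<\infty$ for every $\eta\in(0,1)$.
\item[2)] For any $\tau$ and $\eta$, if $\mathbb{I}<\infty$, then $K_i\in\cZ_0$ for all $i\geq\mathbb{I}$, $P_i\to P^*$, and $K_i\to K^*$.
\item[3)] If $\tau=\infty$, then $\mathbb{I}<\infty$ for every $\eta\in(0,\eta_0]$, where $\eta_0>0$ is given by \eqref{eta0} and depends on the system, the weights, and $s_0$.
\end{itemize}
\end{theorem}
The proof is in Appendix \ref{app:main}.

\begin{remark}
The test involves only $K_{i-1}$, $K_i$, and $R+D^\top P_iD$. The off-policy algorithm of \cite{cxw} already computes these, so the test requires no model information. Every run of the original algorithm with $\mathbb{I}<\infty$ is reproduced exactly by all sufficiently large finite $\tau$.
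\end{remark}

\begin{remark}
The monotonicity in Lemma \ref{lem:step} is Kleinman's argument \cite{kleinman}. The fact that the shift update preserves stability is proved in \cite{cxw}, and convergence from a stabilizing gain is classical \cite{damm}. The idea that a nearly optimal policy permits a uniform step appears in \cite{perdomo}, and statement 3) is in the spirit of the robustness of PI to small errors \cite{pang}.

The simplification lies in two places. First, \eqref{key} removes the intermediate optimal control problems used in \cite{zhangjia,handwerker}, as well as the appeal to uniqueness for \eqref{sare} in \cite{cxw}. Second, an explicit Lyapunov matrix replaces the stochastic Popov--Belevitch--Hautus test and the semidefinite Lyapunov theorem used in \cite{cxw}. That matrix is the sum of an excess cost and an auxiliary function, a device familiar from predictive control \cite{grimm}.
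\end{remark}

\section{Counterexample}\label{sec4}
Some restriction on $\eta$ in statement 3) is necessary.

\begin{theorem}\label{thm:counter}
There is $\eta_1<1$ with the following property. For every $\eta\in(\eta_1,1)$, there are a system with $n=22$, $m=6$, and $H=I$ satisfying Assumption \ref{A1}, weights $R,\Theta>0$, and a shift $s_0>0$ with $0\in\cZ_{s_0}$, for which Algorithm \ref{alg} with $\tau=\infty$ gives
\[
s_i>0\ \text{ and }\ K_i\notin\cZ_0\ \text{ for all }i,\qquad\lambda_{\max}(P_i)\to\infty .
\]
In particular, both conclusions of \cite[Theorem 2]{cxw} fail.
\end{theorem}

We describe the system here and prove the theorem in Appendix \ref{app:counter}. Its \emph{core} consists of two copies of
\begin{equation}\label{core}
\begin{aligned}
\dd x_1&=x_2\dd t+x_3\dd w,&\dd x_2&=(u_1+u_2)\dd t,\\
\dd x_3&=u_3\dd t,&\dd x_4&=-\tfrac12x_4\dd t+\sqrt{c/2}\,\bar u_1\dd w,
\end{aligned}
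\end{equation}
where $c>0$ and a bar always denotes the corresponding quantity of the other copy. Let $x\in\mathbb{R}^8$ and $u\in\mathbb{R}^6$ collect both copies. Let $\Sigma\in\mathbb{S}^{14}$ be the matrix of the quadratic form in $(x,u)$ obtained by summing
\[
x_1^2+x_2^2+x_3^2+x_4^2+\tfrac c2u_1^2+cu_2^2+u_3^2
\]
over the copies. The variables form four groups, namely $(x_1,x_2,u_1,u_2)$ and $(x_3,x_4,u_3)$ in each copy. A matrix is \emph{decoupled} if its entries linking different groups vanish.

We enlarge the core so that the zero gain corresponds to a prescribed decoupled gain $\hat K\in\mathbb{R}^{6\times8}$. Since $\eta<1$, all small $\psi>0$ satisfy
\begin{equation}\label{Omega}
\Omega:=\Sigma-\diag(\eta I_8,0)-\psi[\hat K\ \ I_6]^\top[\hat K\ \ I_6]\geq0 .
\end{equation}
Note that $\Omega$ is decoupled and $\Omega\leq\Sigma$. Take $\tilde u=u+\hat Kx$ as the input, append a state $\zeta\in\mathbb{R}^{14}$ with
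\begin{equation}\label{zeta}
\dd\zeta=-\tfrac12\zeta\,\dd t+\Omega^{1/2}\begin{bmatrix}x\\u\end{bmatrix}\dd w,
\end{equation}
and set $\Theta=\diag(\eta I_8,I_{14})$, $R=\psi I_6$, and $H=Q=I_{22}$.

Assumption \ref{A1} holds for every such system. Detectability is immediate from $H=I$. Under the feedback $u_1=0$, $u_2=-x_1-x_2$, $u_3=-x_3$, the states $x_3$ and $x_4$ decay exponentially. Then $(x_1,x_2)$, and in turn $\zeta$, have Hurwitz drifts and diffusion terms that decay exponentially in mean square.

\begin{remark}
Informally, each block $(x_1,x_2)$ has a high gain and a slightly unstable slow mode. The shift approaches the two slow modes in turn, and each approach causes a spike in the value matrix. The block $(x_3,x_4)$ turns this spike into a temporary rise in the cost of $\bar u_1$. That rise increases the high gain of the other copy, which PI would otherwise halve at every step. The example is tuned, and it does not show that failure is typical.
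\end{remark}

\section{Conclusion}\label{sec5}
With one policy improvement per shift update and $\eta$ near one, B-PI can fail to stabilize a mean square stabilizable system. Under the original hypotheses, either a residual test or a sufficiently small $\eta$ restores finite termination and convergence, and both follow from the bound \eqref{key}. We have not determined whether $\eta_0$ can be chosen independently of the problem.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
In Phase I, suppose that $K_{i-1}\in\cZ_{s_{i-1}}$, which holds for $i=1$. Then $P_i>0$. Since $(s_{i-1}-s_i)P_i\leq\eta W_i$, \eqref{res} gives
\begin{equation}\label{inv}
(s_i-\cL_{K_i})P_i\geq(1-\eta)W_i+E_i>0 .
\end{equation}
Thus $K_i\in\cZ_{s_i}$ throughout Phase I. By \eqref{key} and $E_i\leq(\tr E_i)I$, we also have
\begin{equation}\label{trace}
\tr P_i\leq c_0(1+\tr E_i),\quad c_0:=\tr\cG(\|K^*\|_R^2+\Theta+I).
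\end{equation}

1) By \eqref{trace}, each passed test lowers the shift by at least $\eta\lambda_{\min}(\Theta)/(c_0(1+\tau))$. If Phase I were infinite, all tests from some index on would therefore fail, and the shift would stay constant. Lemma \ref{lem:step} would then give $E_i\to0$, so a later test would pass. This is a contradiction.

2) We have $K_{\mathbb{I}}\in\cZ_{s_{\mathbb{I}}}\subset\cZ_0$. Let $V:=\cG(2I)>0$ and $Y:=B^\top V+D^\top V(C-DK^*)$. For every gain $K=K^*+\Delta$,
\begin{equation}\label{V}
\begin{aligned}
\cL_KV&=-2I-Y^\top\Delta-\Delta^\top Y+\Delta^\top D^\top VD\Delta\\
&\leq-I+c_1\|K-K^*\|_R^2,
\end{aligned}
\end{equation}
where $c_1:=(|Y|^2+|D^\top VD|)/\lambda_{\min}(R)$. Moreover, \eqref{sare} and \eqref{square} give
\begin{equation}\label{star}
\cL_KP^*+\|K\|_R^2+\|H\|_Q^2\geq\|K-K^*\|_R^2 .
\end{equation}
Let $i>\mathbb{I}$ and $K_{i-1}\in\cZ_0$. Combining \eqref{star} with \eqref{step} and with \eqref{res}, we obtain
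\[
-\cL_K(P_i-P^*)\geq\|K-K^*\|_R^2\quad\text{for }K\in\{K_{i-1},K_i\}.
\]
The case $K=K_{i-1}$ shows that $P_i\geq P^*$. The case $K=K_i$, together with \eqref{V}, shows that $X:=V+c_1(P_i-P^*)>0$ satisfies $\cL_{K_i}X\leq-I$. Hence $K_i\in\cZ_0$, and by induction this holds for all $i\geq\mathbb{I}$. Now \eqref{key} and \eqref{sare} give
\[
P^*\leq P_i\leq P^*+\cG(E_i),
\]
and $E_i\to0$ by Lemma \ref{lem:step}. Thus $P_i\to P^*$ and $K_i=\cK(P_i)\to K^*$.

3) Let $L:=\max\{\tr P_1,4c_0\}$, which does not depend on $\eta$. Let $\beta$ be the maximum of $s_0+2|A-B\cK(P)|$ on the compact set $\{P\geq0:\tr P\leq L\}$, and put
\begin{equation}\label{eta0}
\eta_0:=\min\{1/2,\ 1/(\beta L)\}.
\end{equation}
Suppose that $i<\mathbb{I}$ and $\tr P_i\leq L$. By \eqref{inv} and \eqref{step}, the matrix $X:=P_i-(1-\eta)P_{i+1}$ satisfies $(s_i-\cL_{K_i})X\geq E_i$. So $X\geq0$, and taking traces gives $\tr E_i\leq\beta\tr X$. If $\tr E_i\leq1$, then $\tr P_i\leq L/2$ by \eqref{trace}. Otherwise $\tr X\geq1/\beta\geq\eta L$. In both cases
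\[
(1-\eta)\tr P_{i+1}=\tr P_i-\tr X\leq(1-\eta)L .
\]
Hence $\tr P_i\leq L$ throughout Phase I, and every step lowers the shift by at least $\eta\lambda_{\min}(\Theta)/L$. \hfill$\square$

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}
We write the iteration in scaled coordinates, find a self-similar orbit of its limit as the scale tends to zero, and perturb that orbit into an exact run. Put $\omega:=\eta^2$. In this appendix, $B$, $C$, $D$, and $\cL$ refer to the core \eqref{core}.

\emph{Step 1: Reduction to the core.}
Let $K\in\mathbb{R}^{6\times8}$ be decoupled, let $s>0$, and put $N:=\frac{s}{1+s}\Omega$. The gain $[K-\hat K,\,0]$ of the enlarged system produces $u=-Kx$. By \eqref{Omega} and \eqref{zeta}, the matrix $\diag(P,\frac1{1+s}I_{14})$ solves its Lyapunov equation in \eqref{step} if and only if
\begin{equation}\label{eval}
(s-\cL_K)P=\begin{bmatrix}I\\-K\end{bmatrix}^{\!\top}(\Sigma-N)\begin{bmatrix}I\\-K\end{bmatrix}.
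\end{equation}
For decoupled $P$, both sides are decoupled and $D^\top PC=0$. If also $P>0$ and $\lambda_{\max}(P)\geq1$, the next gain is $[K^+-\hat K,\,0]$ and the next shift is $s^+$, where
\begin{equation}\label{update}
\begin{aligned}
K^+&=(\Sigma_{uu}-N_{uu}+D^\top PD)^{-1}(B^\top P-N_{ux}),\\
s^+&=s-\omega/\lambda_{\max}(P).
\end{aligned}
\end{equation}
Here we used $\lambda_{\min}(W_i)=\eta$, which holds because the $6\times8$ matrix $K^+-\hat K$ has a nontrivial kernel. The gain $K^+$ is again decoupled, and the zero initial gain corresponds to $K=\hat K$.

\emph{Step 2: Scaling.}
For $h>0$, write $s=h^2\sigma$, and write the feedback in each copy as
\[
\begin{bmatrix}u_1\\u_2\end{bmatrix}=-gx_1-h^{-2}\ell x_2,\qquad u_3=-h^{-1}kx_3-fx_4,
\]
with $g,\ell\in\mathbb{R}^2$. The coordinates of $(K,s)$ at scale $h$ are $z=(g,\ell,k,f,\bar g,\bar\ell,\bar k,\bar f,\sigma)\in\mathbb{R}^{13}$. Write the two blocks of $P$ in each copy as
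\begin{equation}\label{blocks}
\begin{bmatrix}h^{-2}v&\pi\\\pi&h^{-2}b\end{bmatrix},\qquad
\begin{bmatrix}h^{-1}p&q\\q&e\end{bmatrix},
\end{equation}
and put
\[
\kappa=\one^\top g,\quad M=\one^\top\ell,\quad a=\tfrac12(1+\bar e),\quad U=c\diag(a,1).
\]
Multiply \eqref{eval} on both sides by $\diag(1,h^2,h,1)$ in each copy. The result is a system of twelve linear equations for $(v,\pi,b,p,q,e)$ and their barred versions, with coefficients polynomial in $(z,h,N)$. At $h=0$ and $N=0$ it reads, in each copy,
\begin{equation}\label{six}
\begin{aligned}
\sigma v+2\kappa\pi&=1+g^\top Ug,& 2kp&=k^2+v,\\
M\pi+\kappa b-v&=g^\top U\ell,& kq+fp&=kf,\\
2Mb&=\ell^\top U\ell,& e+2fq&=1+f^2 .
\end{aligned}
\end{equation}

Consider a point $z$ at which, in both copies, $g=\kappa\nu$ and $\ell=M\nu$ for a vector $\nu$ with $\one^\top\nu=1$, and at which $M$, $k$, and $\mu:=\sigma+2\kappa/M$ are positive. With $\rho:=\nu^\top U\nu$, the left column of \eqref{six}, read upward, gives
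\[
b=\rho M/2,\qquad\pi=\rho\kappa/2+v/M,\qquad v=1/\mu .
\]
In particular, $v$ does not depend on $\rho$. With $\xi:=1/(\mu k^2)$, the right column gives
\[
p=k(1+\xi)/2,\qquad q=f(1-\xi)/2,\qquad e=1+f^2\xi .
\]
These values determine $U$, and then $\rho$, $b$, and $\pi$. So the linear system is nonsingular, and $v,b,p,e>0$.

Call such a point \emph{regular} if also $\mu\neq\bar\mu$, $b<v$, and $\bar b<\bar v$. At $h=0$, the matrix $h^2P$ becomes $\diag(v,b,0,0,\bar v,\bar b,0,0)$, and at a regular point its largest eigenvalue $1/\min\{\mu,\bar\mu\}$ is simple. It follows that \eqref{eval}--\eqref{update}, in coordinates at scale $h$, define a map $z^+=F(z,h,N)$ that extends smoothly to a neighborhood of $(z,0,0)$ for each regular $z$. At $(z,0,0)$,
\begin{gather*}
g^+=\pi U^{-1}\one,\quad\ell^+=bU^{-1}\one,\quad k^+=p,\quad f^+=q,\\
\sigma^+=\sigma-\omega\min\{\mu,\bar\mu\}.
\end{gather*}
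Thus $g^+$ and $\ell^+$ are multiples of $\nu^+=[1,a]^\top/(1+a)$, and $\mu^+=\sigma^++2\pi/b$. Along regular points, the limit map $F(\cdot,0,0)$ is therefore described by
\begin{subequations}\label{rec}
\begin{align}
k_{i+1}&=k_i(1+\xi_i)/2,\qquad f_{i+1}=f_i(1-\xi_i)/2,\label{rec1}\\
M_{i+1}&=M_i\rho_i/(2r_i),\label{rec2}\\
\mu_{i+1}&=\mu_i-\omega\min\{\mu_i,\bar\mu_i\}+d_i/\mu_i,\label{rec3}
\end{align}
\end{subequations}
and the barred equations, where
\begin{gather*}
\xi_i=\frac1{\mu_ik_i^2},\qquad a_i=1+\frac{\bar f_i^2\bar\xi_i}2,\qquad d_i=\frac4{\rho_iM_i^2},\\
\rho_i=c\,\frac{a_i+a_{i-1}^2}{(1+a_{i-1})^2},\qquad r_i=c\,\frac{a_i}{1+a_i}.
\end{gather*}

\emph{Step 3: A self-similar orbit.}
We seek $\theta\in(0,1)$ and a solution of \eqref{rec} with
\begin{equation}\label{sym}
\begin{aligned}
(\mu,M,k,f)_{i+4}&=(\theta^2\mu,\ \theta^{-2}M,\ \theta^{-1}k,\ -f)_i,\\
(\bar\mu,\bar M,\bar k,\bar f)_i&=(\theta^{-1}\mu,\ \theta M,\ \theta^{1/2}k,\ f)_{i+2}.
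\end{aligned}
\end{equation}
Under \eqref{sym}, the sequences $\xi_i$, $a_i$, $\rho_i$, and $r_i$ have period four, and $a_i=1+f_{i+2}^2\xi_{i+2}/2$. The barred equations at index $i$ are the unbarred ones at index $i+2$. It thus suffices to satisfy the unbarred equations over one period.

Fix $\mu_0=1$ and $\mu_1=\epsilon$, so that $\mu_4=\theta^2$. Take $(\xi_1,\theta,a_3,\mu_3,\mu_2)$ as unknowns near
\begin{equation}\label{base}
\big(17,\ \tfrac89,\ a_*,\ \tfrac{64}{81},\ \tfrac{136}{81}\big),\qquad a_*+a_*^{-1}=\tfrac{81}2,\quad a_*>1 .
\end{equation}
The recursions for $k_i>0$ and $M_i>0$ are equivalent to
\begin{equation}\label{ratios}
\xi_{i+1}=\frac{4\xi_i}{(1+\xi_i)^2}\,\frac{\mu_i}{\mu_{i+1}},\qquad
d_{i+1}=\frac{4r_i^2}{\rho_i\rho_{i+1}}\,d_i .
\end{equation}
Define $\xi_2,\xi_3,\xi_4$ by the first formula. Put $f_1=\sqrt{2(a_3-1)/\xi_1}$, and define $f_2,f_3,f_4$ by \eqref{rec1}. This determines $a_0,a_1,a_2$, and hence all $\rho_i$ and $r_i$.

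For small $\epsilon>0$ we have $\mu_2>\theta$ and $\mu_3>\theta\epsilon$. So $\mu_i\neq\bar\mu_i$, and the minima in \eqref{rec3} for $i=0,1,2,3$ are $1,\epsilon,\theta,\theta\epsilon$. Write $d_0=\chi d_1$ with $\chi:=\rho_0\rho_1/(4r_0^2)$. Equation \eqref{rec3} holds for $i=0,1$ if we define
\begin{equation}\label{omega}
1-\omega=\epsilon\,\frac{1-\chi\mu_2}{1-\chi\epsilon^2},\qquad d_1=\epsilon\big(\mu_2-(1-\omega)\epsilon\big).
\end{equation}
Define $d_2$ and $d_3$ by \eqref{ratios}. What remains are the conditions in \eqref{sym} on $f$, $k$, and $M$, and \eqref{rec3} for $i=3,2$:
\begin{equation}\label{five}
\begin{gathered}
\prod_{i=1}^4(1-\xi_i)=-16,\qquad\theta\prod_{i=1}^4(1+\xi_i)=16,\\
\theta^2\prod_{i=1}^4\frac{\rho_i}{r_i}=16,\qquad
\theta^2=\mu_3-\omega\theta\epsilon+\frac{d_3}{\mu_3},\\
\mu_3=\mu_2-\omega\theta+\frac{d_2}{\mu_2}.
\end{gathered}
\end{equation}
These five equations do not depend on $c$. They are smooth in the unknowns and in $\epsilon$, including at $\epsilon=0$.

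At $\epsilon=0$ we have $\xi_2=\xi_3=\xi_4=0$, $a_0=a_1=a_2=1$, $d_i=0$, and $\omega=1$. Also $\rho_1=\rho_2=r_0=r_1=r_2=c/2$, and
\[
\rho_0=c\,\frac{1+a_3^2}{(1+a_3)^2},\quad\rho_3=c\,\frac{1+a_3}4,\quad r_3=\frac{c\,a_3}{1+a_3}.
\]
So \eqref{five} reduces to
\begin{gather*}
\xi_1=17,\qquad\theta(1+\xi_1)=16,\qquad\theta^2(a_3+a_3^{-1})=32,\\
\mu_3=\theta^2,\qquad\mu_2=\mu_3+\theta .
\end{gather*}
The point \eqref{base} solves this system, and the Jacobian there is triangular with nonzero diagonal. The implicit function theorem gives a solution of \eqref{five} for all small $\epsilon$, depending continuously on $\epsilon$.

At $\epsilon=0$ we have $\chi=\rho_0/(2c)<\frac12$ and $\mu_2<2$. By \eqref{omega}, small $\epsilon>0$ therefore gives $0<\omega<1$ and $d_i>0$, and $\omega\to1$ as $\epsilon\to0$. By continuity, every $\eta=\sqrt\omega$ in some interval $(\eta_1,1)$ is obtained in this way. Fix such an $\eta$ and a corresponding $\epsilon>0$.

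Put $k_i=(\mu_i\xi_i)^{-1/2}$ and $M_i=2(\rho_id_i)^{-1/2}$, and extend by \eqref{sym}. The ratio $b_i/v_i=\mu_i\sqrt{\rho_i/d_i}$ has period four and is proportional to $\sqrt c$, and $\bar b_i/\bar v_i=b_{i+2}/v_{i+2}$. Fix $c$ so small that these ratios are less than one. Finally, put
\[
\sigma_i=\omega\sum_{j\geq i}\min\{\mu_j,\bar\mu_j\}>0,
\]
and in each copy put
\[
\kappa_i=\tfrac12M_i(\mu_i-\sigma_i),\qquad\nu_i=\frac{[1,a_{i-1}]^\top}{1+a_{i-1}} .
\]
This defines an orbit $z_0^\circ,z_1^\circ,\dots$ of $F(\cdot,0,0)$ consisting of regular points. It satisfies $\sigma_{i+4}=\theta^2\sigma_i$, and $\kappa_i$ and $\nu_i$ have period four. By \eqref{rec3}, $\sigma_i-\mu_i$ decreases strictly to zero, so $\kappa_i<0$.

\emph{Step 4: An exact run.}
Let $\Phi(z,h,\Omega)$ be the result of eight steps of $F$, each with $N=\frac{h^2\sigma}{1+h^2\sigma}\Omega$ for the current $\sigma$, followed by the change of scale from $h$ to $\theta^2h$. This change multiplies $\ell,\bar\ell$ by $\theta^4$, multiplies $k,\bar k$ by $\theta^2$, and multiplies $\sigma$ by $\theta^{-4}$. The map $\Phi(\cdot,0,\Omega)$ does not depend on $\Omega$, and by Step 3 it fixes $z_0^\circ$. Let $J$ be its Jacobian there. Smoothness gives a constant $C_1$ such that
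\begin{equation}\label{taylor}
|\Phi(z_0^\circ+y,h,\Omega)-z_0^\circ-Jy|\leq C_1(|y|^2+h)
\end{equation}
for all small $|y|$ and $h\geq0$, uniformly over decoupled $\Omega$ with $0\leq\Omega\leq\Sigma$.

We now use the classical Lyapunov--Perron construction. Choose $\lambda\in(\theta^2,1)$ different from the modulus of every eigenvalue of $J$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $J$ for the moduli below and above $\lambda$. For a sequence $\phi=(\phi_j)_{j\geq0}$, put $\|\phi\|:=\sup_j\lambda^{-j}|\phi_j|$. When this is finite, define
\[
(\Gamma\phi)_j:=\sum_{l<j}J^{j-1-l}\Pi_-\phi_l-\sum_{l\geq j}J^{j-1-l}\Pi_+\phi_l ,
\]
with negative powers of $J$ taken on the range of $\Pi_+$. Then $y=\Gamma\phi$ solves $y_{j+1}=Jy_j+\phi_j$, and summing geometric series gives $\|\Gamma\phi\|\leq C_2\|\phi\|$ for a constant $C_2$.

Take $h>0$ small, with $2C_1C_2\sqrt h\leq1$, and let $\mathcal{B}:=\{y:\|y\|\leq\sqrt h\}$. For $y\in\mathcal{B}$, let $\hat K(y_0)$ be the gain with coordinates $z_0^\circ+y_0$ at scale $h$. These gains form a bounded set, so a single $\psi>0$ makes \eqref{Omega} valid for all of them. Write $\Omega(y_0)$ for the resulting matrix, and define
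\[
\phi_j(y):=\Phi\big(z_0^\circ+y_j,\ \theta^{2j}h,\ \Omega(y_0)\big)-z_0^\circ-Jy_j .
\]
By \eqref{taylor}, $\|\phi(y)\|\leq2C_1h$, so $y\mapsto\Gamma\phi(y)$ maps $\mathcal{B}$ into itself. Since $\lambda<1$, the convex set $\mathcal{B}$ is compact in $\ell^\infty$, and convergence in $\mathcal{B}$ is the same as termwise convergence. The map is continuous, because each series defining $\Gamma\phi(y)$ converges uniformly on $\mathcal{B}$. Schauder's theorem, which states that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point, gives $y\in\mathcal{B}$ with
\[
z_0^\circ+y_{j+1}=\Phi\big(z_0^\circ+y_j,\ \theta^{2j}h,\ \Omega(y_0)\big),\qquad j\geq0 .
\]

Build the enlarged system from $\hat K=\hat K(y_0)$. We have obtained an infinite solution of \eqref{eval}--\eqref{update} that starts at $K=\hat K$. For $0\leq i<8$, its coordinates at step $8j+i$ and scale $\theta^{2j}h$ lie within $O(\sqrt h)$ of $z_i^\circ$, uniformly in $j$. If $h$ was chosen small enough, then at every step $\sigma>0$ and $\kappa<0$, the entries $v,b,p,e$ are bounded below by a positive constant, and $\pi,q$ are bounded.

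Consequently every shift is positive. By \eqref{blocks}, every $P$ is positive definite with $\lambda_{\max}(P)\geq1$, and $\lambda_{\max}(P)\to\infty$. Lemma \ref{lem:lyap}, applied to the enlarged system, shows that each gain lies in $\cZ_{s_i}$ and that each Lyapunov equation has no other solution. In particular $0\in\cZ_{s_0}$, and by Step 1 this sequence is the run of Algorithm \ref{alg} with $\tau=\infty$.

Finally, at every step the closed-loop drift is block diagonal, and its block for $(x_1,x_2)$ has determinant $\kappa<0$. The drift thus has a positive eigenvalue, so no gain in the run is mean square stabilizing. \hfill$\square$

\end{document}
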